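# A Deterministic 1.95-Approximation for the Maybecast Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maybecast problem, each client of an undirected network becomes active independently with a known probability and then uses a path to the root that was fixed in advance. The goal is to choose the paths so as to minimize the expected total length of the edges in use. Karger and Minkoff gave a 41-approximation. The best guarantee we know from later work is about 3.29, and it uses randomization.

We give a deterministic polynomial-time 1.95-approximation for arbitrary nonnegative edge lengths and arbitrary activation probabilities. The algorithm marks a sample of the demand. A single local search then chooses both the tree that connects the sample and the routes of the remaining demand. The exponent of the running time is a very large constant.

## 1. Introduction

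Suppose that a data item is stored at the root of a network and is cached wherever it passes. The cost of serving a set of clients is then the length of the union of their paths. If each client must commit to its path before learning which other clients want the item, we obtain the *maybecast* problem of Karger and Minkoff [12]. Their main theorem is that it has a constant-factor approximation, with ratio 41.

Their algorithm pays for two simplifications. First, it replaces the probability that an edge is used by a piecewise linear function, which loses a factor $e/(e-1)$. Second, it gathers the clients at hubs and connects the hubs in two separate steps, each charged against the whole optimum. Later sampling algorithms avoid the first loss but still pay for two steps. In this paper we avoid both.

### 1.1. Overview of Results

We prove that **the maybecast problem has a deterministic polynomial-time 1.95-approximation algorithm** (Theorem 5.5). As in [12], the graph is undirected, the clients are independent, and the comparison is with the best choice of fixed paths.

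We split the clients into small equal units and mark some of them. A *plan* connects the marked units to the root and sends every other unit to a marked unit or to the root, with all these connections allowed to share edges. Section 4 shows that local search finds a plan whose cost is essentially at most the *harmonic potential* of any plan made of simple pieces.

Section 5 constructs a plan of small potential inside the optimum tree. If an edge of that tree carries demand $x$, the optimum pays at least $1-e^{-x}$ for it per unit length. Under Poisson marking, our plan has expected potential at most $1.948(1-e^{-x})$ on that edge. Up to a small error, this calculation depends only on a bounded amount of demand near the edge. Constant-wise independent marks therefore suffice, and we can try every sample.

### 1.2. Related Work

The piecewise linear problem in [12] is now called single-sink rent-or-buy. Its ratio was lowered to 4.55 by Swamy and Kumar [15], to 3.55 by Gupta, Kumar and Roughgarden [10], and to 2.92 by Eisenbrand, Grandoni, Rothvoß and Schäfer [6]. The last bound becomes 2.80 with the Steiner tree algorithm of [4], and [6] also gives a deterministic ratio of 3.28; see [17] for derandomization more generally. These two bounds give 4.43 and 5.19 for maybecast.

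No progress on rent-or-buy can yield our theorem through this reduction, under a standard assumption. Rent-or-buy has no 1.278-approximation unless $NP\subseteq DTIME(n^{O(\log\log n)})$ [9], and $1.278\,e/(e-1)>2.02$.

One can also apply the sampling algorithm of [10] directly: simulate the active set, build a Steiner tree on it, and attach each other client to the nearest sampled client or the root. This approach to independent activations appears in Garg, Gupta, Leonardi and Sankowski [8] and in Shmoys and Talwar [14]. With a $\rho$-approximate Steiner tree, the standard analysis gives expected ratio $\rho+2$. The recent bound $\rho=1.288$ of Li, Zeng, Zhang and Zhang [13] makes this 3.29, the best previous guarantee we know. That guarantee also holds against the expected optimum Steiner tree of the active set, a stronger benchmark for which we claim no improvement.

We borrow several ideas:

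- Sampling the hubs comes from [10]. Sending clients to sampled clients through the optimum solution is the core detouring of [6].
- Witness trees and their harmonic potential are due to Byrka, Grandoni, Rothvoß and Sanità [4].
- Our search extends the Steiner tree local search of Traub and Zenklusen [16]. Gupta, Lee and Li [11] use the same kind of potential for set cover.
- Our witness rule favors leaves, as does that of Byrka, Grandoni and Jabal Ameli [3].
- The cutting argument adapts Borchers and Du [2], and the use of inclusion–exclusion under limited independence follows [7].

What we add is a search in which uncertain clients share edges with the witness tree, an edge-by-edge analysis of it against the exact maybecast cost, and its derandomization.

## 2. Preliminaries

In this section we state the problem and reduce it to the case of many identical clients. Throughout,
$$\alpha=1.948,\qquad \beta=9/20,\qquad \eta=10^{-4},\qquad f(x)=1-e^{-x}.$$
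We often use $x/(1+x)\le f(x)\le\min\{1,x\}\le 2f(x)$.

### 2.1. Problem Statement

**Input:** A connected undirected graph $G=(V,E)$ with rational lengths $l_e\ge0$, a root $r$, and $N$ clients located at vertices. Client $i$ is active with rational probability $p_i\in(0,1]$, independently of the others.

**Output:** A *routing*, that is, a path from each client to $r$. If $U_e$ is the set of clients whose paths contain $e$, the cost to be minimized is
$$\sum_{e\in E} l_e\Big(1-\prod_{i\in U_e}(1-p_i)\Big).$$

We write $OPT$ for the minimum cost and $\operatorname{dist}$ for shortest-path distance. We may output walks, since shortening them to paths does not increase the cost.

### 2.2. Solution Structure

Suppose all $p_i<1$, and let client $i$ put load $-\ln(1-p_i)$ on its path. An edge of load $x$ then costs $l_ef(x)$, which is concave in $x$. This has two consequences.

**Theorem 2.1** (Karger and Minkoff [12, Section 2.2]). *If all $p_i<1$, the paths of some optimum routing form a tree rooted at $r$.*

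**Lemma 2.2.** *Replace each client $i$, with $p_i<1$, by independent pieces at the same vertex, at least one of which is active with probability exactly $p_i$. A routing of the pieces can be converted in polynomial time into a routing of the clients of no greater cost.*

*Proof.* Take the clients one at a time. The current load vector is a convex combination of the vectors obtained by moving all pieces of client $i$ onto the path of one of them. By concavity, the best of these choices does not increase the cost. □

### 2.3. Splitting clients into units

We first lower every $p_i$ to $\min\{p_i,1-\eta\}$ and call the result the *capped* instance. For any routing, capping lowers the cost by a factor of at most $1/(1-\eta)$, because an edge used by an affected client remains active with probability at least $1-\eta$.

Let $p$ be the largest number of the form $20\cdot2^{-a}$, with $a$ an integer, such that $p\le\min\{\eta^2/N,p_0\}$. The constant $p_0>0$ is fixed in Lemma 5.3. Split client $i$ into $n_i$ *units*, each of probability $p$, where $n_i$ is the largest integer with $(1-p)^{n_i}\ge1-p_i$. One more piece, the *remainder*, has probability less than $p$.

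There are $M=O(N^2)$ units, and the remainders have total probability at most $\eta^2$. The *demand* of a set of units is $p$ times its size. If $M=0$, the steps below that concern units are skipped.

For the analysis, fix an optimum tree for the capped instance. Let $x_e$ be the demand of the units below its edge $e$, and let $x'_e\le\eta^2$ be the total probability of the remainders below $e$. Then
$$\sum_e l_e f(x_e+x'_e)\le OPT. \tag{1}$$

We turn this tree into a tree $T$ whose leaves are the units, whose root $r$ has one child, and whose other internal nodes have two children. To do so, delete edges with no unit below them, insert edges of length zero, and suppress non-root nodes with one child. Every node has a location in $V$, and each edge is at least as long as the distance between the locations of its ends.

For a node $v\ne r$, let $l_v$ be the length of the edge above $v$, and let $x_v$ be the demand below $v$. A leaf counts as below itself. Put
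$$c(T)=\sum_{v\neq r} l_vf(x_v)=\sum_e l_ef(x_e).$$

## 3. Tools for the Solution

We now introduce the function that measures potential and the family from which the marks are drawn.

### 3.1. A harmonic function

Let $H(n)=\sum_{i=1}^n1/i=\int_0^1(1-(1-u)^n)\,du/u$. For an integer $w\ge0$ and a real $y\ge0$, define
$$h(w,y)=E\big[H(w+\mathrm{Poisson}(y))\big]=\int_0^1\frac{1-(1-u)^we^{-uy}}{u}\,du .$$
This function is nondecreasing in both arguments and concave in $y$. It satisfies $f(y)\le h(w,y)\le w+y$, and $h(w,y)\ge1$ when $w\ge1$.

A Bernoulli variable of mean $p$ is stochastically dominated by a Poisson variable of mean $p/(1-p)$. Together with concavity, this gives
$$E\big[H(w+\mathrm{Binomial}(n,p))\big]\le \frac{h(w,np)}{1-p}. \tag{2}$$

A very small demand can be charged linearly at little loss.

**Lemma 3.1.** *Let $g$ be $f$ or $h(w,\cdot)$. If $y\ge0$ and $0\le y'\le\eta^2$, then $g(y)+y'\le(1+2\eta)\,g(y+y')$.*

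*Proof.* Put $t=y+y'$. If $g(t)\ge\eta/2$, then $y'\le2\eta g(t)$ and we are done. Otherwise $g$ is $f$ or $h(0,\cdot)$, and $t/(1+t)<\eta/2$, so $t<\eta$. Then $g(y)+y'\le t\le(1+t)f(t)\le(1+\eta)g(t)$. □

### 3.2. A small family of samples

Let $q=\beta p=9\cdot2^{-a}$, and let $s\ge7$ be a constant fixed in Lemma 5.3. We use the standard construction of $2s$-wise independent marks [1].

Identify the units with distinct elements of the smallest field of characteristic two that has at least $\max\{M,2^a\}$ elements. Choose a uniformly random polynomial of degree less than $2s$. Mark a unit if its value lies in a fixed subset containing a $q$ fraction of the field. There are polynomially many polynomials. We write $S$ for the set of marked units.

**Lemma 3.2.**

1. *A fixed set of demand at least $b\ge1$ contains fewer than two marks with probability $O(b^{-6})$. The same holds conditioned on any one unit being marked. The implied constant is absolute.*
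2. *If $X$ is a set of $m$ units with $mq\le\Lambda$, and $I\subseteq X$ has $|I|\le s$, then*
$$\Pr[S\cap X=I]\le q^{|I|}\big(e^{qs}e^{-mq}+\Lambda^s/s!\big).$$

*Proof.* After conditioning on one mark, the other marks are still 12-wise independent. Their number in the set, of mean $\mu$, therefore has the twelfth central moment of a binomial variable, which is $O(\mu^6)$ for $\mu\ge1$. Markov's inequality gives part 1.

For part 2, condition on all of $I$ being marked. The remaining marks are $s$-wise independent. By the Bonferroni inequalities, the probability that $X\setminus I$ has no mark lies between the inclusion–exclusion sums of orders $s-1$ and $s$. The number $(1-q)^{m-|I|}$ lies between the same two sums, and they differ by at most $\binom msq^s\le\Lambda^s/s!$. Finally, $(1-q)^{m-|I|}\le e^{qs}e^{-mq}$. □

## 4. A planning problem

In this section the marked set $S$ is fixed. The *terminals* are $r$ and the marked units. They count as distinct even when they share a location.

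A *wire* $e$ joins two vertices of $G$, and its length $l_e$ is their distance. Distinct wires may have the same ends. A **plan** consists of a set of wires and $M$ *requests* of two kinds:

- There are $|S|$ *links*, which form a spanning tree on the terminals. Each link has a *route*, a set of wires connecting the locations of its ends.
- There is one request for each unmarked unit. Its route is a set of wires connecting the unit's location to that of some terminal.

A link is always active. A unit request is active when its unit is. Let $n_e$ be the random number of active requests whose routes contain wire $e$. The cost and the potential of a plan $P$ are
$$\operatorname{cost}(P)=\sum_e l_e\Pr[n_e>0],\qquad \Phi(P)=\sum_e l_e\,E[H(n_e)].$$
Both are rational and computable in polynomial time. They satisfy $\operatorname{cost}(P)\le\Phi(P)\le H(M)\operatorname{cost}(P)$.

A plan gives a routing of the units of cost at most $\operatorname{cost}(P)$. Each unmarked unit follows its own route to a terminal, and from a terminal we follow links to $r$. Every wire is replaced by a shortest path.

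A **$K$-block** is a set of requests, with routes, of the following form. It has at most $K$ *shared* wires and at most $K$ links, and the links use only shared wires. It may have any number of unit requests. Each uses some shared wires and one *private* wire, which starts at the unit's location and is used by no other request. A plan is *$K$-restricted* if it is a union of $K$-blocks with no requests or wires in common.

**Theorem 4.1.** *For every fixed $K$, a deterministic polynomial-time algorithm finds a plan $P$ such that $\operatorname{cost}(P)\le\Phi(Q)/(1-\eta)$ for every $K$-restricted plan $Q$.*

### 4.1. Solving the planning problem

Define the *price* of a request $j$ in the current plan $P$ as
$$\pi_j=\sum_{e\text{ in the route of }j} l_e\,E\!\left[\frac{\mathbf 1\{j\text{ active}\}}{n_e}\right],$$
with $0/0=0$. The prices sum to $\operatorname{cost}(P)$. Since $H(n)-H(n-m)\ge m/n$, deleting any set of requests lowers $\Phi$ by at least the sum of their prices.

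A *move* inserts a $K$-block on new wires and deletes the old requests of the block's units. It also deletes a set of old links, chosen so that the links again form a spanning tree. Its *gain* is the total price of the deleted requests minus the potential of the block. A move lowers $\Phi$ by at least its gain.

**Lemma 4.2.** *A move of maximum gain can be found in polynomial time.*

*Proof.* Enumerate the shared wires, the new links with their routes, and the at most $K$ deleted links. For each subset $X$ of the shared wires, also enumerate the number of unit requests that use exactly the shared wires in $X$. There are polynomially many choices, and each determines the potential of the shared wires.

Assigning unit $j$ to $X$ earns $\pi_j$ minus $p$ times the length of the shortest private wire that completes $X$ to a route. It remains to assign the prescribed number of units to each $X$, using each unit at most once, with maximum total earnings. This is a bipartite matching problem. □

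The next lemma uses the usual exchange argument for spanning trees, as in [16].

**Lemma 4.3.** *For every plan $P$ and every $K$-restricted plan $Q$, there are at most $M$ moves whose gains sum to at least $\operatorname{cost}(P)-\Phi(Q)$.*

*Proof.* We use one move for each nonempty block of $Q$. Every unit request of $P$ is deleted by exactly one of these moves, so we need only account for the links.

Let $W$ be the links of $P$, and let $W_i^*$ be those of the $i$th block. Extend $W_i^*$ to a spanning tree greedily, scanning $W$ in order of nondecreasing price. The $i$th move deletes the rejected links.

Let $W_t$ be the links of $W$ of price at most $t$, and let $\operatorname{rk}$ be the graphic rank. The $i$th move deletes exactly $\operatorname{rk}(W_i^*\cup W_t)-|W_t|$ links of price greater than $t$. By submodularity, the sum of these numbers over $i$ is at least
$$\operatorname{rk}\Big(\bigcup_iW_i^*\cup W_t\Big)-|W_t|=|W|-|W_t|.$$
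Integrating over $t\ge0$ shows that the moves together delete at least the total price of $W$. □

*Proof of Theorem 4.1.* Start with the plan in which each request goes to $r$ on a wire of its own. While some move has gain greater than $\eta\operatorname{cost}(P)/M$, perform a best move and discard unused wires. At termination, Lemma 4.3 gives $\operatorname{cost}(P)-\Phi(Q)\le\eta\operatorname{cost}(P)$.

Let $\Delta$ be the largest distance from a unit to $r$. If $\Delta=0$, no move is made. Otherwise the initial potential is at most $M\Delta$, and every plan has potential at least $p\Delta$. Each move multiplies $\Phi$ by at most $1-\eta/(MH(M))$, so the number of moves is polynomial. □

## 5. Planning for maybecast

We use the planning algorithm as a black box, with a constant $K$ fixed in Section 5.5.

> **MAYBECAST BY LOCAL SEARCH**
>
> 1. Cap the probabilities and split the clients into units and remainders.
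> 2. For every sample $S$ in the family of Section 3.2, compute a plan by Theorem 4.1. Keep the cheapest plan.
> 3. Route the units according to this plan and the remainders along shortest paths.
> 4. Merge the pieces of each client by Lemma 2.2.

We must show that some sample has a restricted plan of small potential.

**Theorem 5.1.** *For suitable constants $K$, $s$ and $p_0$, some sample in the family has a $K$-restricted plan $Q$ with*
$$\Phi(Q)\le\frac{(1+2\eta)(\alpha+2\eta)}{1-p}\,c(T).$$

We first build an unrestricted plan inside $T$. We bound its potential under Poisson marks, transfer the bound to our family, and then cut the plan into blocks.

### 5.1. A plan inside the optimum tree

Call a node $v\ne r$ *empty*, *thin* or *thick* according as it has zero, one, or at least two marks below it. Each nonempty internal node other than $r$ picks one child as its *winner*, and the other child *loses*:

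- A nonempty child beats an empty child.
- A thin child beats a thick child.
- Two thin children, or two thick children, are decided by an independent fair coin.

The coins are used only in the analysis. Following winners down from a nonempty node leads to a marked unit, its *representative*.

Each request is created at a node, its *apex*, and is routed along its path in $T$.

- A *fork* is a node with two nonempty children. It creates a link between their representatives.
- A node with one empty and one nonempty child sends all units below the empty child to its own representative.
- The root creates a link from $r$ to the representative of its child. If that child is empty, it sends all units to $r$.

By induction from the leaves, the links form a spanning tree on the terminals.

Let $w_v$ be the number of links that use the edge above $v$, and let $y_v$ be the demand of the unit requests that use it. If $v$ is empty, then $(w_v,y_v)=(0,x_v)$. If $v$ is nonempty, with parent $v'$ and sibling $\sigma$, then
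$$(w_v,y_v)=\begin{cases}(1,0)&\text{if }v'=r\text{ or }v\text{ loses},\\ (w_{v'},\,y_{v'}+x_\sigma)&\text{if }\sigma\text{ is empty},\\ (w_{v'}+1,\,y_{v'})&\text{if }v\text{ beats a nonempty }\sigma.\end{cases} \tag{3}$$

Give each link *weight* 1 and each unit request weight $p$. Let $A_v$ be the set of apexes of the requests that use the edge above $v$. Let $R_v$ be the total weight of all requests created at nodes of $A_v$. There are two cases.

If $v$ is nonempty, write $v=v_0,v_1,v_2,\dots$ for its path to the root. Let $t$ be the first index such that $v_t=r$ or $v_{t-1}$ loses. Then $A_v=\{v_1,\dots,v_t\}$, which we call the *chain* of $v$. Every request created on the chain uses the edge above $v$, so $R_v=w_v+y_v$.

If $v$ is empty, then $A_v$ is a single node, and $R_v$ is the demand of the largest empty subtree containing $v$.

### 5.2. Cost under Poisson marks

In the *Poisson model*, each unit receives an independent Poisson number of marks with mean $q$. Node types, winners and the pairs $(w_v,y_v)$ are defined by the rules above and by (3), counting marks with multiplicity. We write $E'$ for expectation in this model.

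**Lemma 5.2.** *For every $v\neq r$, we have $E'[h(w_v,y_v)]\le\alpha f(x_v)$.*

*Proof.* **Step 1: a generating function.** Fix $u\in(0,1)$ and put
$$\gamma=\frac{\beta}{\beta+u},\qquad A=(1-u)\gamma,\qquad \lambda=\min\Big\{A,\ \frac{\gamma(1+A)}2\Big\}.$$
We claim that the conditional expectation of $(1-u)^{w_v-1}e^{-uy_v}$ is at least $\gamma$ given that $v$ is thick, and at least $\lambda$ given that $v$ is thin.

Given the type of a nonempty $v$, the pair $(w_v,y_v)$ depends only on marks and coins outside its subtree. We may therefore use induction from the top of $T$. For the child of $r$, the quantity equals 1. For any other node, let its sibling have demand $x$. The sibling is empty, thin or thick with probabilities
$$z=e^{-\beta x},\qquad P_1=\beta xz,\qquad P_2=1-z-P_1 .$$

Suppose $v$ is thick. By (3) and induction, the expectation is at least
$$ze^{-ux}\gamma+P_1+P_2\frac{1+A}2 .$$
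Since $1-A=(1+\beta)(1-\gamma)$ and $\beta\le1$, we have $(1+A)/2\ge\gamma$. The expression is therefore at least
$$\gamma+z\big(\beta x(1-\gamma)-\gamma(1-e^{-ux})\big).$$
This is at least $\gamma$, because $\beta(1-\gamma)=\gamma u$.

Suppose $v$ is thin. Its parent is thin if the sibling is empty, and thick otherwise. The expectation is at least $ze^{-ux}\lambda+P_1(1+A)/2+P_2A$. Subtracting $\lambda$ leaves
$$\varphi(x)=(1-z)A+\beta xz\,\frac{1-A}2-\lambda(1-ze^{-ux}).$$
We have $\varphi(0)=0$ and $\varphi(\infty)=A-\lambda\ge0$. Moreover,
$$\varphi'(x)/z=\beta A+\beta(1-\beta x)\frac{1-A}2-\lambda(\beta+u)e^{-ux}.$$
The right side is concave in $x$, and it is nonnegative at $0$ because $\lambda\le\gamma(1+A)/2$. So $\varphi$ is first nondecreasing and then nonincreasing. Hence $\varphi\ge0$, which proves the claim.

**Step 2: integration.** Given that $v$ is thick, the expectation of $h(w_v,y_v)$ is at most
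$$h_2=\int_0^1\frac{1-A}{u}\,du=(1+\beta)\ln\Big(1+\frac1\beta\Big)<1.697 .$$
Given that $v$ is thin, it is at most $h_1=\int_0^1(1-(1-u)\lambda)\,du/u$. We have
$$A-\frac{\gamma(1+A)}2=\frac{\beta u(1-\beta-2u)}{2(\beta+u)^2},$$
and therefore
$$\begin{aligned}h_1&=\int_0^1\frac{1-(1-u)A}{u}\,du+\int_0^{(1-\beta)/2}\frac{\beta(1-u)(1-\beta-2u)}{2(\beta+u)^2}\,du\\
&=\big[(1+\beta)h_2-\beta\big]+\Big[\frac{1+\beta}2-\beta^2-\frac32\beta(1+\beta)\ln\frac{1+\beta}{2\beta}\Big].\end{aligned}$$
The two brackets are $2.01007\ldots$ and $0.05571\ldots$, so $h_1<2.066$. With $x=x_v$, we obtain
$$E'[h(w_v,y_v)]\le e^{-\beta x}\big(h(0,x)+2.066\,\beta x\big)+1.697\big(1-e^{-\beta x}(1+\beta x)\big).$$

**Step 3: comparison with $f$.** Subtract this bound from $\alpha f(x)$ and multiply by $e^{\beta x}$. It remains to show that
$$D(x)=0.251e^{0.45x}-1.948e^{-0.55x}+1.697-0.16605x-h(0,x)$$
is nonnegative for $x\ge0$.

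The $n$th derivative of $h(0,x)$ is $(-1)^{n-1}\int_0^1u^{n-1}e^{-ux}du$. Jensen's inequality gives $\int_0^1u^3e^{-ux}du\ge\frac14e^{-0.8x}$. Hence
$$e^{0.55x}D^{(4)}(x)\ge0.0102e^{x}+0.25e^{-x/4}-0.1783 .$$
By the weighted AM–GM inequality, the first two terms sum to at least $0.051^{1/5}\,0.3125^{4/5}>0.21$. So $D^{(4)}>0$, and $D$ lies above its cubic Taylor polynomial at any point. Direct evaluation, using $h(0,1)=0.796599\ldots$, gives the following values, rounded to five places.

| $x$ | $D$ | $D'$ | $D''$ | $D'''$ |
|---|---|---|---|---|
| 0 | 0 | 0.01830 | −0.03844 | 0.01364 |
| 1 | 0.00410 | −0.00289 | 0.00398 | 0.06226 |

Thus $D(x)\ge x(0.0182-0.0193x+0.0022x^2)\ge0$ on $[0,1]$, and $D(1+t)\ge0.004-0.003t+0.01t^3>0$ for $t\ge0$. □

### 5.3. Cost under limited independence

We return to the family of Section 3.2. Expectations are now over the sample and the coins.

**Lemma 5.3.** *There are constants $C$, $s\ge7$ and $p_0>0$ such that, for $p\le p_0$ and every $v\ne r$,*
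$$E[h(w_v,y_v)]\le(\alpha+\eta)f(x_v)\qquad\text{and}\qquad E[(w_v+y_v)R_v]\le Cf(x_v).$$

*Proof.* Put $\bar x=\min\{1,x_v\}\le2f(x_v)$. All implied constants in this proof are absolute.

**Step 1: a window around $v$.** Let $b\ge1$ be an integer. List the siblings of $v_0,v_1,\dots$ from the bottom up. Divide them into consecutive *runs*, closing a run as soon as its demand reaches $b$. Keep the first $b$ runs, or all of them if there are fewer. Treat $v$ as one more kept run, which is closed if $x_v\ge b$.

Call a node *large* if its demand is at least $b$. Only the last node of a run can be large. For each large node in a kept run, select a subset of its units of demand between $b$ and $2b$. The *window* $X$ consists of these subsets and all units below the other nodes of the kept runs. Its demand is at most $3b(b+1)\le6b^2$, so $|X|q\le\Lambda:=3b^2$.

Each closed kept run has a *test set* of demand at least $b$ inside $X$. This is the selected subset of its large node if it has one, and the whole run otherwise. Let $F$ be the event that every test set has at least two marks and $w_v<b$.

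After passing one nonempty sibling, a chain consists of thick nodes. Each further nonempty sibling then ends it with probability at least $1/2$. So for any marks, $\Pr[w_v\ge b]\le2^{2-b}$.

By Lemma 3.2(1), $F$ fails with probability $O(b^{-5})$, and this remains true conditioned on any one mark. A union bound over the units below $v$ gives the extra factor $\beta x_v$. Hence
$$\Pr[v\text{ nonempty and }F\text{ fails}]=O(b^{-5})\,\bar x. \tag{4}$$

Suppose $v$ is nonempty and $F$ holds. The chain cannot pass $b$ closed runs, since each would contribute a link. So every sibling it meets lies in a kept run. The large ones are thick, which gives $y_v\le2b^2$ and $R_v\le3b^2$.

**Step 2: the second inequality.** Apply (4) for every $b$, and use $\Pr[v\text{ nonempty}]\le\bar x$. We get
$$E[R_v^2;\ v\text{ nonempty}]=O\Big(1+\sum_b b^3\cdot b^{-5}\Big)\bar x=O(\bar x). \tag{5}$$

If $v$ is empty and $R_v\ge b$, then the lowest node of demand at least $b$ on the path from $v$ to $r$ is empty. This has probability $O(b^{-6})$. For empty $v$ we also have $(w_v+y_v)R_v=x_vR_v\le\bar x(R_v+R_v^2)$. So empty $v$ contributes $O(\bar x)$ as well, which proves the second inequality.

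**Step 3: the first inequality, nonempty case.** Fix $b$. By (4), (5) and Cauchy–Schwarz, the outcomes in which $v$ is nonempty and $F$ fails contribute $O(b^{-5/2})\bar x$ to $E[h(w_v,y_v)]$.

Let $Z$ equal $h(w_v,y_v)$ if $v$ is nonempty and $F$ holds, and let $Z=0$ otherwise. Then $Z\le3b^2$. Also, $Z$ depends only on the coins and the marks in $X$. Indeed, if the test sets pass, these marks determine the types of all nodes in the kept runs. They therefore determine whether $w_v<b$ and, if so, the pair $(w_v,y_v)$.

Let $\Psi(I)$ be the mean of $Z$ over the coins when $S\cap X=I$. It vanishes unless $I$ contains a unit below $v$. In the Poisson model, the probability that each unit of $I$ has one mark and the rest of $X$ has none is $q^{|I|}e^{-|X|q}$. Therefore
$$\sum_I\Psi(I)\,q^{|I|}e^{-|X|q}\le E'[h(w_v,y_v);\ v\text{ nonempty}].$$

We use two further estimates. The sum of $q^{|I|}$ over the sets $I\subseteq X$ containing a unit below $v$ is at most $\bar xe^\Lambda$. By a union bound, the probability that $S\cap X$ contains such a unit and has more than $s$ elements is at most $\bar x\Lambda^s/s!$. Lemma 3.2(2) now gives
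$$E[Z]\le e^{qs}E'[h(w_v,y_v);\ v\text{ nonempty}]+3b^2(e^\Lambda+1)\frac{\Lambda^s}{s!}\,\bar x .$$

**Step 4: the first inequality, empty case.** The contribution is $\Pr[v\text{ empty}]\,h(0,x_v)$. If $x_v\ge b$, it is $O(x_v^{-6})\,x_v=O(b^{-5})\bar x$. If $x_v<b$, apply Lemma 3.2(2) to the units below $v$, with $I=\emptyset$. The contribution is then at most
$$e^{qs}E'[h(w_v,y_v);\ v\text{ empty}]+b\,\frac{\Lambda^s}{s!}\,\bar x .$$

Adding the contributions and using Lemma 5.2,
$$E[h(w_v,y_v)]\le\Big(e^{qs}\alpha+O(b^{-5/2})+O\big(b^2e^\Lambda\Lambda^s/s!\big)\Big)f(x_v).$$
Choose first $b$ large, then $s$ large, and then $p_0$ small, so that the factor is at most $\alpha+\eta$. □

### 5.4. Cutting the plan into blocks

**Lemma 5.4.** *For every integer $L\ge1$ there is a constant $K$ such that, for any marks and coins, some $K$-restricted plan $Q$ satisfies*
$$\Phi(Q)\le\frac{1+2\eta}{1-p}\sum_{v\ne r}l_v\Big(h(w_v,y_v)+\frac{(w_v+y_v)R_v}{L}\Big).$$

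*Proof.* **Step 1: forming groups.** Consider the subtree formed by $r$ and the nonempty nodes. Let $\omega(v)$ be the weight of the requests with apex $v$. Let $d(v)$ be the sum of $\omega$ over $v$ and its ancestors.

Choose $\theta$ uniformly in $[0,L)$. *Cut* a node $v$ if the interval $(d(v)-\omega(v),\,d(v)]$ meets $\theta+L\mathbb Z$. Each request with a cut apex becomes a block by itself, with a single wire. After deleting the cut nodes, each remaining component defines a *group*, consisting of the requests with apex in it.

Charge a group $h(w,y)$ per unit length on each edge of $T$, where $w$ and $y$ count only that group's requests on the edge. Charge a single-request block its weight along its tree path.

The nodes of $A_v$ are consecutive on a path to the root, so their intervals form one interval of length $R_v$. With probability at least $1-R_v/L$, none of them is cut. In that case all requests on the edge above $v$ belong to one group, and the edge is charged $h(w_v,y_v)$. In every case it is charged at most $w_v+y_v$. Hence for some $\theta$, the total charge is at most the sum in the statement.

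**Step 2: groups are small.** A downward path within a component has weight less than $L$, and forks have weight 1. So a component has at most $2^L$ leaves and at most $2^L$ forks, and its group has weight at most $L2^L$.

Representatives change only at forks. Hence the group's links and unit requests end at no more than $2^{L+1}+2$ terminals.

**Step 3: turning a group into a block.** We choose a set of *portals* in $T$. Start with $r$ and the terminals at which the group's requests end.

Add further portals from the bottom up. Whenever a lowest node has more than $\eta^2$ of the group's uncollected demand below it, make it a portal and collect that demand. This adds at most $L2^L/\eta^2$ portals. Afterwards, each component of $T$ minus the portals contains at most $\eta^2$ of the group's demand.

Finally, close the portal set under lowest common ancestors, which at most doubles its size. The number of portals, and also the number of links, is now bounded by a constant $K$ depending only on $L$ and $\eta$.

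Join each portal other than $r$ to its nearest portal ancestor by a shared wire. The corresponding tree paths are edge-disjoint, and the tree path between any two portals is a union of them. Route the links on these wires. Route each unit by a private wire to the first portal on its tree path, and from there on shared wires. This is a $K$-block, and every wire is at most as long as its tree path.

Consider an edge of $T$ on which the group has load $(w,y)$. The units whose private wires account for this edge all come from one component of $T$ minus the portals. Their demand $y'$ is therefore at most $\eta^2$. By (2) and Lemma 3.1, the block's potential attributable to the edge, per unit length, is at most
$$\frac{h(w,y-y')}{1-p}+y'\le\frac{1+2\eta}{1-p}\,h(w,y).$$
A single-request block has potential at most its charge. Summing over all blocks proves the lemma. □

### 5.5. Performance of the approximation algorithm

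*Proof of Theorem 5.1.* Take $C$, $s$ and $p_0$ from Lemma 5.3. Put $L=\lceil C/\eta\rceil$, and take $K$ from Lemma 5.4. By Lemma 5.3, the sum in Lemma 5.4 has expectation at most $(\alpha+2\eta)c(T)$. Some sample and some outcome of the coins do at least as well. □

**Theorem 5.5.** *The algorithm* MAYBECAST BY LOCAL SEARCH *is deterministic, runs in polynomial time, and returns a routing of cost at most $1.95\cdot OPT$.*

*Proof.* The numbers of units and samples are polynomial, and $K$ is a constant. So the running time is polynomial.

By Theorems 4.1 and 5.1, the units are routed at cost at most $\alpha'c(T)$, where
$$\alpha'=\frac{(1+2\eta)(\alpha+2\eta)}{(1-\eta)(1-p)} .$$
Shortest paths are no longer than paths in the optimum tree, so the remainders add at most $\sum_el_ex'_e$. By Lemma 3.1 and (1), the total is at most
$$\alpha'\sum_el_e\big(f(x_e)+x'_e\big)\le\alpha'(1+2\eta)\sum_el_ef(x_e+x'_e)\le\alpha'(1+2\eta)\,OPT .$$

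Merging the pieces does not increase the cost. Restoring the original probabilities multiplies it by at most $1/(1-\eta)$. Since $p\le\eta$, the ratio is at most
$$\frac{(1+2\eta)^2(\alpha+2\eta)}{(1-\eta)^3}<1.9496 .\qquad\square$$

## 6. Conclusion

Charging the hub tree and the clients to one potential brings the ratio for the maybecast problem below two, without randomization. We have no reason to believe that 1.95 is the limit. The winner rule looks only at the number of marks in a subtree, and a rule that also looks at demands or lengths may do better. From below, the problem inherits the $96/95$ hardness of the Steiner tree problem [5].

We also leave open whether a ratio below two can be achieved with a practical running time, and whether it can be achieved against the expected optimum Steiner tree of the active clients.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

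[2] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 1997.

[3] J. Byrka, F. Grandoni, and A. Jabal Ameli. Breaching the 2-approximation barrier for connectivity augmentation: a reduction to Steiner tree. In *Proc. STOC*, 2020.

[4] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 2013.

[5] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: inapproximability results. *Theoret. Comput. Sci.*, 2008.

[6] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *J. Comput. Syst. Sci.*, 2010.

[7] G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Approximations of general independent distributions. In *Proc. STOC*, 1992.

[8] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. In *Proc. SODA*, 2008.

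[9] F. Grandoni and T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. In *Proc. IPCO*, 2011.

[10] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *Proc. STOC*, 2003.

[11] A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. In *Proc. SOSA*, 2023.

[12] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *Proc. FOCS*, 2000.

[13] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[14] D. B. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In *Proc. IPCO*, 2008.

[15] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 2004.

[16] V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. In *Proc. SODA*, 2022.

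[17] A. van Zuylen. Deterministic sampling algorithms for network design. *Algorithmica*, 2011.
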